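# Dynamic Clustering below the Square Root: A Universal Power Saving for Random Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many cluster labels must change when a random point enters or leaves a dataset of about $n$ i.i.d. points. For DBSCAN with an arbitrary density threshold, the worst case over all distributions is $\sqrt n$, up to a logarithmic factor. Our main result is that connectivity alone never attains this rate. There is an absolute constant $\delta>0$ such that, for every distribution and every adjacency rule, the connected components need only $O(n^{1/2-\delta})$ expected label changes per update. The same theorem improves two classical square-root bounds by a power: that of Moore and Shannon (1956) for network reliability, and the two-cluster bound that originates with Aizenman, Kesten and Newman (1987). It also shows that two-terminal connectivity, on any sequence of graphs, is noise sensitive exactly when the largest influence of an edge tends to zero.

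## 1 INTRODUCTION

DBSCAN (Ester et al., 1996) clusters a dataset in two steps: it thresholds a local count, and then takes connected components. Gan and Tao (2017) studied its maintenance under worst-case updates. Shin, Shomorony and Macgregor (2025) consider insertions and deletions of i.i.d. points. They build on the hashing method of Esfandiari et al. (2021) and store the clusters implicitly in an Euler tour forest.

Their model raises a basic question: how much does one random update change the clustering? An adversary can force $\Omega(n)$ label changes by toggling a bridge between two large clusters. A random point rarely lands on such a bridge, and we ask how rarely when nothing is assumed about the distribution. This quantity is the *recourse*, a relative of the average sensitivity of Varma and Yoshida (2021).

For the connectivity step, this is an old question in another form, and the general answers all involve a square root. Moore and Shannon (1956) showed that the reliability function of a two-terminal network with $m$ edges has slope $O(\sqrt m)$. Chayes et al. (1986) derived the finite-size scaling inequality $\nu\ge 2/d$ from an estimate of the same kind. Aizenman, Kesten and Newman (1987) bounded the probability that two large clusters meet at an edge. In the form due to Hutchcroft (2020), their bound is $O(m^{-1/2})$ for clusters of size at least $m$.

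The improvements known to us need extra structure. Boppana (1989) treats series-parallel networks, and Dubiner and Zwick (1992) showed that general networks amplify better than these. Smirnov and Werner (2001) determine the exponents of the triangular lattice. Cerf (2015) improves the exponent for clusters of large *radius* in $\mathbb Z^d$. Hutchcroft (2021) improves it for large *volume*, assuming a power-law bound on cluster sizes.

We prove that the exponent $1/2$ can always be improved (Theorem 1). The theorem assumes no geometry, symmetry, degree bound or decay of cluster sizes. To our knowledge it is the first power saving over the Moore–Shannon bound for general networks. Section 5 gives its consequences for percolation.

For clustering, it gives recourse $O(n^{1/2-\delta})$ for DBSCAN with threshold $k\le3$, which includes single linkage at a fixed radius. It also gives $O(kn^{1/2-\delta})$ for cell-based DBSCAN with any $k$ (Theorem 3). Recourse $n^{3/8-o(1)}$ can be necessary in the plane, so polylogarithmic update time requires implicit labels even for i.i.d. data.

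Our value of $\delta$ is extremely small. For standard DBSCAN with $k\ge4$ we prove only the bound $O(\sqrt n\log n)$, which is nearly tight when $k=n$.

## 2 PRELIMINARIES

Let $\mathcal F$ be any distribution on a separable metric space, and let $n\ge2$. A *random update* inserts or deletes a point $x\sim\mathcal F$, while the other points form an independent Poisson process $X$ of intensity $\mu=n\mathcal F$. This describes a typical update when i.i.d. points arrive at Poisson times and expire after a fixed window. Points carry independent uniform tags, so we regard them as distinct even when $\mathcal F$ has atoms.

We use the Mecke equation (Last and Penrose, 2017, Chapter 4): for $f\ge0$,

$$\mathbb E\sum_{Y\subseteq X,\ |Y|=j}f(Y,X\setminus Y)=\frac1{j!}\int\mathbb E f(\{y_1,\dots,y_j\},X)\,\mu^j(dy).$$

### 2.1 DBSCAN

A point is a *core point* if at least $k$ points, itself included, lie within distance $\varepsilon$ of it. Following Shin et al. (2025), we join each core point to all points within distance $\varepsilon$, and call the components *clusters*. Noise points are singletons. For $k\le3$ the clusters are the components of the graph joining all pairs within distance $\varepsilon$, except that two-point components are split when $k=3$.

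*Cell DBSCAN* fixes a countable partition of the space into cells and a symmetric neighbour relation on the cells. A cell is *dense* if it holds at least $k$ points, as in the core-point rule of Esfandiari et al. (2021). The points in each connected component of dense cells form a cluster, and all other points are singletons.

Under both rules, an insertion can only merge clusters.

### 2.2 Random Networks

**Definition 1 (Network).** A network $\mathcal N$ consists of a measure space $(\mathcal X,\mu)$ of finite *mass* $\mu(\mathcal X)$, a finite set $T$ of additional vertices called *terminals*, and a symmetric measurable adjacency relation on $\mathcal X\sq\cup T$. For a finite configuration $X$ in $\mathcal X$, let $G(X)$ be the induced graph on $X\cup T$.

We write $\mathbb E_t$ when $X$ is Poisson with intensity $t\mu$, and $\mathbb E=\mathbb E_1$.

**Definition 2 (Influence).** Suppose that $x\in\mathcal X$ is adjacent to exactly $r$ components of $G(X)$ that contain terminals. Put $D_x(X)=(r-1)_+$ and

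$$I(\mathcal N)=\int\mathbb E D_x(X)\,\mu(dx).$$

Thus $I(\mathcal N)$ is the rate at which new points merge terminal components.

Given a finite set $F$ of points, we *freeze* $F$ by declaring two vertices adjacent whenever they are joined by a path whose interior lies in $F$. In the new network, connectivity on $Y\cup T$ agrees with connectivity in $G(F\cup Y)$. Conditioning on some of the points therefore gives another network with the same terminals, provided the remaining points are conditionally Poisson.

The following lemma is standard. Appendix A has the proof.

**Lemma 1 (Cluster Law).** *Let $A$ be a finite set of non-random vertices, added to the graph if necessary. Let $K$ be the set of Poisson points in the components meeting $A$. Let $Z\subseteq\mathcal X$ be the set of locations adjacent to those components, and let $S=\mu(Z)$. At intensity $t\mu$, the law of $K$ is*

$$t^{|K|}e^{-tS}\,\pi(dK),$$

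*where $\pi$ does not depend on $t$. Given $K$, the other points are Poisson with intensity $t\mu$ on $\mathcal X\setminus Z$.*

## 3 RELABELLING ALGORITHM

We store a label at each point, with equal labels exactly within clusters.

> **Algorithm 1: Relabel**
>
> For each cluster $P$ of $X\cup\{x\}$ that meets $X$, let $P_1$ be a largest cluster of $X$ contained in $P$.
>
> **Insert$(x)$.** Give each such $P$ the label of $P_1$. If $x$ is a singleton, give it a fresh label.
>
> **Delete$(x)$.** Leave the label of $P$ on $P_1$. Give every other cluster of $X$ inside $P$ a fresh label.

In either case, the number of points of $X$ whose label changes is

$$\operatorname{rec}(X,x)=\sum_P\bigl(|P\cap X|-|P_1|\bigr).$$

No exact labelling does better, since the points of $P$ that keep their label must lie in one cluster of $X$. We count label changes only, and not the time needed to find them.

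## 4 THEORETICAL RESULTS

### 4.1 The Square-Root Bound

Fix a network with $R=|T|\ge1$. Let $L_x$ be the number of points of $X$ in the component of $x$ in $G(X\cup\{x\})$, with $L_x=\infty$ if that component contains a terminal. For $h>0$ define

$$\Theta_t(h)=\int\mathbb E_t\bigl[1-e^{-hL_x}\bigr]\,\mu(dx),\qquad\Theta(h)=\Theta_1(h).$$

This is the magnetisation of Aizenman and Barsky (1987). If each point is marked with probability $1-e^{-h}$, it is the expected mass of locations connected to a mark or a terminal. It is nondecreasing in $t$ and $h$, and is at most $\mu(\mathcal X)$.

We begin with a version of the Aizenman–Kesten–Newman argument.

**Lemma 2.** *For every $h>0$, we have $I(\mathcal N)/R\le1+2\sqrt{\Theta(h)/R}$.*

*Proof.* In Lemma 1, $\mathbb E[t^{|K|}e^{(1-t)S}]=1$ for every $t>0$. Differentiating at $t=1$ gives $\mathbb E|K|=\mathbb ES$. Taking $t=e^{-\lambda}$ with $0<\lambda\le1$, and using $1-e^{-\lambda}\ge\lambda-\lambda^2/2$, gives

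$$\mathbb EW\le1,\qquad W:=\exp\bigl(\lambda(S-|K|)-\lambda^2S/2\bigr).$$

We use the subscripts $T$ and $\tau$ for the choices $A=T$ and $A=\{\tau\}$. Let $T^*$ contain one terminal from each terminal component. Then

$$\int D_x\,d\mu=\sum_{\tau\in T^*}S_\tau-S_T,\qquad|K_T|=\sum_{\tau\in T^*}|K_\tau|.$$

Write $I=I(\mathcal N)$. Since $\mathbb ES_T=\mathbb E|K_T|$ and $\ln w\le w/2$,

$$I=\mathbb E\sum_{\tau\in T^*}(S_\tau-|K_\tau|)\le\frac\lambda2\,\mathbb E\sum_{\tau\in T^*}S_\tau+\frac1{2\lambda}\sum_{\tau\in T}\mathbb EW_\tau\le\frac\lambda2(I+\mathbb ES_T)+\frac R{2\lambda}.$$

Also $\mathbb ES_T=\int\Pr[L_x=\infty]\,d\mu\le\Theta(h)$. Hence $I\le\lambda\Theta(h)+R/\lambda$. Take $\lambda=\min\{1,\sqrt{R/\Theta(h)}\}$. ∎

### 4.2 A Power Saving for Every Network

#### 4.2.1 Outline and Parameter Setup

We decrease $h$ geometrically. If $\Theta(h)$ drops by a constant factor at each step, Lemma 2 already gives a power saving.

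If it fails to drop, there are very few clusters of size about $1/h$. We show that much of the mass in large clusters then survives a thinning of order $\sqrt h$. We freeze the surviving clusters, which halves $\Theta$. The influence of the locations adjacent to them is controlled by a much smaller network, which we bound recursively.

Throughout, we set

$$\phi=2^{-25},\qquad\kappa=e^{-1/\phi},\qquad\delta=\kappa/100,\qquad\alpha=\tfrac12-\delta.$$

A network is *flat at $h$* if $\Theta(\phi h)\ge(1-\kappa)\Theta(h)$.

#### 4.2.2 Analysis of a Flat Scale

The next proof uses a change of measure in the spirit of Newman (1986).

**Lemma 3.** *Let $0<h\le1/4$ and $s=\sqrt h/4$. If $\mathcal N$ is flat at $h$, then $\Theta_{1-s}(\phi h)\ge\Theta(h)/2$.*

*Proof.* Fix $x$, apply Lemma 1 with $A=\{x\}$, and put

$$M_t=\mathbb E_te^{-hL_x}=\int_{L_x<\infty}(te^{-h})^{L_x}e^{-tS}\,d\pi.$$

Since $e^{-z-z^2}\le1-z$ for $0\le z\le1/2$, we have $(1-s)^4e^{-h}\le1-4s$. Equivalently,

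$$(1-s)e^{-h}\le(e^{-h})^{3/4}(1-4s)^{1/4}.$$

Moreover, $1-s=\frac34+\frac14(1-4s)$. Hölder's inequality now gives

$$M_{1-s}\le M_1^{3/4}\,{\Pr}_{1-4s}[L_x<\infty]^{1/4}\le1-\tfrac34(1-M_1).$$

Integrating over $x$,

$$\Theta_{1-s}(h)\ge\tfrac34\Theta(h).\tag{1}$$

Next let $g(L)=e^{-\phi hL}-e^{-hL}$, and put

$$\Delta_t=\int\mathbb E_tg(L_x)\,d\mu=\Theta_t(h)-\Theta_t(\phi h).$$

Then $\Delta_t\le\Theta(h)$ for $t\le1$, and flatness says that $\Delta_1\le\kappa\Theta(h)$. We bound $\Delta_{1-s}$ in two ranges.

For $L>3/(\phi h)$ we have $g(L)\le e^{-3}(1-e^{-hL})$. This range contributes at most $e^{-3}\Theta(h)$.

For $L\le3/(\phi h)$, the inequality $(1-s)^2/(1-2s)\le e^{2s^2}$ gives

$$(1-s)^Le^{-(1-s)S}\le e^{3/(16\phi)}\sqrt{e^{-S}\cdot(1-2s)^Le^{-(1-2s)S}}.$$

By Cauchy–Schwarz over $(x,K)$, this range contributes at most

$$e^{3/(16\phi)}\sqrt{\Delta_1\Delta_{1-2s}}\le e^{-5/(16\phi)}\Theta(h).$$

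Thus $\Delta_{1-s}\le\Theta(h)/4$. Subtracting this from (1) proves the lemma. ∎

The following decomposition is the main step. Its count of mergers resembles the sampling lemma of Karger, Klein and Tarjan (1995).

**Lemma 4.** *Let $0<h\le1/4$, and suppose that $\mathcal N$ is flat at $h$. There are random networks $\mathcal N'$ and $\mathcal N''$, each with $R$ terminals and mass at most $\mu(\mathcal X)$, such that*

$$I(\mathcal N)\le e^{\phi h}\,\mathbb EI(\mathcal N')+\frac{22}{\sqrt h}\,\mathbb EI(\mathcal N''),\tag{2}$$

$$\mathbb E\,\Theta^{\mathcal N'}(\phi h)\le\tfrac12\Theta(h),\tag{3}$$

$$\mathbb E\operatorname{mass}(\mathcal N'')\le2\bigl(R+\phi h\,\Theta(h)\bigr).\tag{4}$$

*Proof.* Put $s=\sqrt h/4$. Independently call each point of $X$ *late* with probability $s$, and *early* otherwise. Call each early point a *seed* with probability $1-e^{-\phi h}$. Seeds and terminals are *anchors*.

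In the graph on early points and terminals, let $B$ be the union of the components that contain anchors. Let $Z$ be the set of locations adjacent to $B$. By Lemma 3,

$$\mathbb E\mu(Z)=\Theta_{1-s}(\phi h)\ge\Theta(h)/2.\tag{5}$$

We split the integral defining $I(\mathcal N)$ according to whether $x\in Z$.

**Locations outside $Z$.** Condition on the seeds, on $B$, and on the late points in $Z$. Apply Lemma 1 to the early non-seed points, with $A$ the set of anchors. It shows that the remaining points of $X$ are Poisson on $\mathcal X\setminus Z$ with intensity $\rho\mu$, where

$$\rho=s+(1-s)e^{-\phi h}\in[e^{-\phi h},1].$$

Let $\mathcal N'$ be the network with this intensity and with the revealed points frozen. Then

$$\mathbb E\int_{\mathcal X\setminus Z}D_x(X)\,d\mu=\rho^{-1}\mathbb EI(\mathcal N')\le e^{\phi h}\,\mathbb EI(\mathcal N').\tag{6}$$

To prove (3), give each point of $X$ a fresh mark with probability $1-e^{-\phi h}$. Let $E_x$ be the event that $x\notin Z$ and that $x$ is connected in $G(X\cup\{x\})$ to a terminal or a fresh mark. Freezing can only reduce $L_x$, so

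$$\mathbb E\,\Theta^{\mathcal N'}(\phi h)\le\int\Pr[E_x]\,d\mu.$$

The events $E_x$ and $\{x\in Z\}$ are disjoint. Each implies that $x$ is connected to a terminal, a seed or a fresh mark. Hence

$$\Pr[E_x]+\Pr[x\in Z]\le\mathbb E\bigl[1-e^{-2\phi hL_x}\bigr]\le\mathbb E\bigl[1-e^{-hL_x}\bigr].$$

Integrating and using (5) gives (3).

**Locations inside $Z$.** Give the late points in $Z$ independent uniform time stamps in $[0,1]$. Let $X^u$ be $X$ with the points of stamp greater than $u$ removed. Call a component *anchored* if it contains an anchor. Let $Q_u$ be the set of locations in $Z$ adjacent to at least two anchored components of $G(X^u)$.

We claim that, for each $u\in[0,1]$,

$$\mathbb E\int_{Q_u}D_x(X)\,d\mu\ge u\,\mathbb E\int_ZD_x(X)\,d\mu.\tag{7}$$

Fix everything except the stamps, and let $x\in Z$ satisfy $D_x(X)\ge1$. Choose $w\in B$ adjacent to $x$. At least two terminal components of $G(X)$ are adjacent to $x$, so one of them, say $C$, does not contain $w$.

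Follow a path from $x$ through $C$ to a terminal. Let $v$ be the first vertex after $x$ that belongs to $B$ or is a late point in $Z$. The vertices strictly between $x$ and $v$ have no stamps, so they lie in $X^u$. The vertex $v$ is present in $G(X^u)$ with probability at least $u$.

When $v$ is present, its component is anchored, because $v$ is in $B$ or adjacent to $B$. This component is adjacent to $x$ and contained in $C$. It therefore differs from the anchored component of $w$, and so $x\in Q_u$. This proves (7).

Now let $u$ increase from $0$ to $1$. Late points arrive in $Z$ at rate $s\mu$, and each arrival in the current set $Q_u$ reduces the number of anchored components. The total reduction is at most the number of anchors connected in $G(X)$ to another anchor.

There are $R$ terminals. Seeds have intensity at most $\phi h\mu$, so by the Mecke equation the expected number of seeds connected to another anchor is at most $\phi h\,\Theta(\phi h)$. Applying the Mecke equation also to the arrivals,

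$$s\int_0^1\mathbb E\mu(Q_u)\,du\le R+\phi h\,\Theta(h).$$

We may therefore fix a non-random $u\in[1/4,3/4]$ such that

$$s\,\mathbb E\mu(Q_u)\le2\bigl(R+\phi h\,\Theta(h)\bigr).$$

Condition on $X^u$ and the types of its points, which determine $Z$ and $Q_u$. Then condition on the remaining points outside $Q_u$. The unrevealed points are Poisson on $Q_u$ with intensity $(1-u)s\mu$. Let $\mathcal N''$ be the network with this intensity and with all revealed points frozen. It satisfies (4), and by (7),

$$\mathbb EI(\mathcal N'')=(1-u)s\,\mathbb E\int_{Q_u}D_x(X)\,d\mu\ge\frac{3\sqrt h}{64}\,\mathbb E\int_ZD_x(X)\,d\mu.$$

Together with (6), this proves (2). ∎

#### 4.2.3 The Main Theorem

**Theorem 1.** *Every network of mass $n$ with $R\ge1$ terminals satisfies*

$$I(\mathcal N)\le24\,R\,(1+n/R)^{1/2-\delta}.$$

*Proof.* Fix $R$ and $n_0<\infty$. Let $C_*$ be the supremum of

$$\frac{I(\mathcal N)}{R\,(1+\operatorname{mass}(\mathcal N)/R)^\alpha}$$

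over networks with $R$ terminals and mass at most $n_0$. It is finite by Lemma 2. We show that each of these ratios is at most $\frac34C_*+6$, which gives $C_*\le24$.

Fix a mass $n\le n_0$ and put $y=n/R$. If $y\le2^{64}$, Lemma 2 bounds the ratio by $3(1+y)^\delta\le6$. So assume $y>2^{64}$.

Put $h_j=\phi^j/4$, and let $J\ge1$ be the least index with $h_J\le y^{-1/2}$. Define

$$a=C_*/4+2,\qquad b_J=1,\qquad b_j=e^{\phi h_j}b_{j+1}+44C_*h_j^{-1/2}.$$

We prove by downward induction on $j$ that every network with $R$ terminals and mass at most $n$ satisfies

$$I/R\le a\,h_j^{-2\delta}\theta^\alpha+b_j,\qquad\text{where }\theta=\Theta(h_j)/R.\tag{8}$$

For $j=J$ this follows from Lemma 2, since $\theta^\delta\le y^\delta\le h_J^{-2\delta}$.

Let $j<J$. If the network is not flat at $h_j$, apply (8) at level $j+1$ to the same network. This suffices, because $b_{j+1}\le b_j$ and

$$\phi^{-2\delta}(1-\kappa)^\alpha\le e^{0.35\kappa}e^{-0.4\kappa}\le1.$$

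If the network is flat at $h_j$, use Lemma 4. Bound $I(\mathcal N')$ by (8) at level $j+1$, and bound $I(\mathcal N'')$ by the definition of $C_*$. Jensen's inequality gives

$$I/R\le e^{\phi h_j}\Bigl(a(\phi h_j)^{-2\delta}(\theta/2)^\alpha+b_{j+1}\Bigr)+22C_*h_j^{-1/2}(3+2\phi h_j\theta)^\alpha.$$

Using $(3+2z)^\alpha\le2+2z^\alpha$, $h_j^{-\delta}\le h_j^{-2\delta}$ and $C_*\le4a$, we obtain

$$I/R\le\Bigl(e^{\phi h_j}\phi^{-2\delta}2^{-\alpha}+176\,\phi^\alpha\Bigr)a\,h_j^{-2\delta}\theta^\alpha+b_j.$$

As $\alpha\ge0.4$, the two terms in parentheses are at most $0.8$ and $0.18$. This proves (8).

Finally, $\prod_je^{\phi h_j}\le2$ and $\sum_{j<J}h_j^{-1/2}\le2h_{J-1}^{-1/2}\le2y^{1/4}$. Since $y>2^{64}$,

$$b_0\le2+176C_*y^{1/4}\le2+\tfrac14C_*y^\alpha.$$

Taking $j=0$ in (8), with $h_0^{-2\delta}\le2$ and $\theta\le y$, gives $I/R\le(\frac34C_*+6)y^\alpha$. ∎

### 4.3 Recourse of Random Updates

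Consider a random update and any symmetric measurable adjacency relation, with no terminals. Let $r_m$ be the number of components of $G(X)$ that are adjacent to $x$ and have at least $m$ points.

**Theorem 2.** *For all $n>0$ and $m\ge1$, we have $\mathbb E(r_m-1)_+\le432\,m^{-1/2-\delta}$.*

*Proof.* As in Hutchcroft (2020), we detect large components by random marks. Make each point of $X$ a terminal with probability $q=1/(2m)$. Each component with at least $m$ points receives a terminal with probability at least $1/3$, independently. Pairing one such component with each of the others gives

$$\mathbb E[D_x\mid X,x]\ge(r_m-1)_+/9.$$

Given the terminals, the other points form a network of intensity $(1-q)\mu$. The number $R$ of terminals has mean $qn$, and the function $R^{1-\alpha}(R+n)^\alpha$ is concave in $R$. Theorem 1 and Jensen's inequality give

$$\mathbb E(r_m-1)_+\le\frac{9\cdot24}{1-q}\,q^{1-\alpha}(1+q)^\alpha\le432\,m^{-1/2-\delta}.\qquad∎$$

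**Remark 1 (Comparison to Hutchcroft, 2021).** That work obtains a power saving when large clusters are polynomially rare. Theorem 2 holds even when large clusters contain most of the points.

**Theorem 3.** *The expected recourse of a random update satisfies the following, with absolute implied constants.*

1. *It is $O(n^{1/2-\delta})$ for DBSCAN with $k\le3$, and $O(kn^{1/2-\delta})$ for cell DBSCAN with any $k$.*
2. *It is $O(\sqrt n\log n)$ for both rules and every $k$. It can be $\Omega(\sqrt n)$ when $k=n$.*
3. *It can be $n^{3/8-o(1)}$ for DBSCAN in the Euclidean plane with $k\le3$.*

*Proof.* (1) For $k\le3$, the total size of all but the largest adjacent component is $\sum_m(r_m-1)_+$. Allowing for one split two-point component,

$$\operatorname{rec}(X,x)\le1+\sum_{m\ge1}(r_m-1)_+.$$

By Theorem 2, the terms with $m\le n$ contribute $O(n^{1/2-\delta})$. The others sum to at most $|X|\mathbf 1_{\{|X|>2n\}}\le2(|X|-n)^2/n$, which has mean $2$. Appendix B treats cell DBSCAN.

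(2) Let $\Phi(X)=\sum_P|P|\log_2|P|$, summed over the clusters of $X$. When an insertion relabels a point, that point's cluster at least doubles. Hence $\operatorname{rec}(X,x)\le\Phi(X\cup\{x\})-\Phi(X)$. By the Mecke equation and Cauchy–Schwarz,

$$\mathbb E\operatorname{rec}\le\frac{\mathbb E[(|X|-n)\Phi(X)]}{n}\le\sqrt{\frac{\mathbb E\,\Phi(X)^2}{n}}=O(\sqrt n\log n).$$

For the lower bound, let $\mathcal F$ be a point mass and $k=n$. With probability $\Omega(n^{-1/2})$ we have $|X|=n-1$, and then the recourse is $n-2$.

(3) Take an $\ell\times\ell$ rhombus of the triangular lattice with spacing $\varepsilon$. Give each site intensity $\ln2$, so that it is occupied with probability $1/2$. Add one column on the left and one on the right, with intensity $\ell$ per site. Then $n=(2+\ln2)\ell^2$.

With probability $1-o(1)$, independently of the rhombus, both extra columns are fully occupied and hold at least $\ell^2/2$ points each. An insertion at a vacant site that is pivotal for the left–right crossing then has recourse at least $\ell^2/2$. The expected number of such sites is $\ell^{3/4+o(1)}$ (Smirnov and Werner, 2001; see Garban and Steif, 2014). Each is hit with probability $(\ln2)/n$, which gives the claim. ∎

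## 5 CONSEQUENCES FOR PERCOLATION

Open the edges of a finite graph independently with probability $p\in(0,1)$. Let $f$ indicate that two given vertices are connected. Let $\operatorname{Inf}_e$ be the probability that changing the state of $e$ changes $f$.

A sequence of such functions is *noise sensitive* if, for each fixed $\gamma\in(0,1)$, the covariance between $f$ before and after resampling every edge with probability $\gamma$ tends to zero.

**Corollary 1.** *There are constants $C_p$, bounded on compact subsets of $(0,1)$, such that the following hold.*

1. *In every graph, every set of $m$ edges has total influence at most $C_p\,m^{1/2-\delta}$.*
2. *In every graph, $\sum_e\operatorname{Inf}_e^2\le C_p(\max_e\operatorname{Inf}_e)^{2\delta}$. For fixed $p$, a sequence of two-terminal connectivity functions is noise sensitive if and only if $\max_e\operatorname{Inf}_e\to0$.*
3. *On $\mathbb Z^d$, for every $d$ and $p$, the probability that the endpoints of a given edge lie in distinct clusters, each with at least $m$ open edges, is at most $432\,m^{-1/2-\delta}$.*

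*Proof.* Regard the edges as locations of intensity $\lambda=-\ln(1-p)$, adjacent when they share an endpoint. An edge is open when it holds a Poisson point.

(1) Take the two given vertices as terminals, adjacent to their incident edges. Condition on all edges outside the chosen set, and freeze the open ones. Here $D_e=1$ exactly when $e$ is closed and pivotal. Averaging Theorem 1 over the conditioning gives

$$\lambda(1-p)\sum_e\operatorname{Inf}_e\le48(1+\lambda m/2)^\alpha,$$

where the sum is over the chosen set.

(2) By (1), the $j$th largest influence is at most $C_pj^{-1/2-\delta}$. Since $(\frac12+\delta)(2-2\delta)>1$, the sum $\sum_e\operatorname{Inf}_e^{2-2\delta}$ is bounded. The inequality follows after enlarging $C_p$.

The condition $\sum_e\operatorname{Inf}_e^2\to0$ implies noise sensitivity (Benjamini, Kalai and Schramm, 1999, for $p=1/2$; Keller and Kindler, 2013, for general $p$). Conversely, $f$ is monotone, so its first Fourier level alone contributes $(1-\gamma)p(1-p)\sum_e\operatorname{Inf}_e^2$ to the covariance. The other levels contribute nonnegative amounts.

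(3) On a finite torus all edges are equivalent, so the bound follows from Theorem 2. On $\mathbb Z^d$, one of the two clusters is almost surely finite, by uniqueness of the infinite cluster (Aizenman et al., 1987). Restrict to the event that one of them has at most $j$ edges. This event depends on finitely many edges, so it has the same probability on a large torus. Now let $j\to\infty$. ∎

**Remark 2 (Comparison to Moore and Shannon, 1956).** The slope of the connection probability in $p$ is $\sum_e\operatorname{Inf}_e$. Suppose that a network connects its terminals with probability at most $1/4$ at $p=\frac12-\gamma$, and at least $3/4$ at $p=\frac12+\gamma$. By part (1), it needs $\Omega(\gamma^{-2-4\delta})$ edges. The classical bound is $\Omega(\gamma^{-2})$, and a majority vote over $O(\gamma^{-2})$ bits attains it. Thus networks of independent contacts are polynomially worse amplifiers than majority.

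## 6 DISCUSSION

The two steps of DBSCAN respond differently to random updates. Thresholding a count can force $\sqrt n$ label changes, while taking connected components cannot. The optimal recourse exponent for connectivity lies in $[3/8,\,1/2-\delta]$, and determining it remains open.

We also do not know whether standard DBSCAN has a power saving for a fixed $k\ge4$. There, exploring a cluster reveals locations that are not adjacent to it, so our proof of (7) does not apply.

## References

- Aizenman, M. and Barsky, D. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*
- Aizenman, M., Kesten, H. and Newman, C. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.*
- Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS.*
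- Boppana, R. (1989). Amplification of probabilistic Boolean formulas. *Advances in Computing Research.*
- Cerf, R. (2015). A lower bound on the two-arms exponent for critical percolation on the lattice. *Ann. Probab.*
- Chayes, J., Chayes, L., Fisher, D. and Spencer, T. (1986). Finite-size scaling and correlation lengths for disordered systems. *Phys. Rev. Lett.*
- Dubiner, M. and Zwick, U. (1992). Amplification and percolation. *FOCS.*
- Esfandiari, H., Mirrokni, V. and Zhong, P. (2021). Almost linear time density level set estimation via DBSCAN. *AAAI.*
- Ester, M., Kriegel, H.-P., Sander, J. and Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD.*
- Gan, J. and Tao, Y. (2017). Dynamic density based clustering. *SIGMOD.*
- Garban, C. and Steif, J. (2014). *Noise Sensitivity of Boolean Functions and Percolation.* Cambridge University Press.
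- Hutchcroft, T. (2020). Locality of the critical probability for transitive graphs of exponential growth. *Ann. Probab.*
- Hutchcroft, T. (2021). Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Related Fields.*
- Karger, D., Klein, P. and Tarjan, R. (1995). A randomized linear-time algorithm to find minimum spanning trees. *J. ACM.*
- Keller, N. and Kindler, G. (2013). Quantitative relation between noise sensitivity and influences. *Combinatorica.*
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
- Moore, E. and Shannon, C. (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.*
- Newman, C. (1986). Some critical exponent inequalities for percolation. *J. Stat. Phys.*
- Shin, S., Shomorony, I. and Macgregor, P. (2025). Dynamic DBSCAN with Euler tour sequences. *AISTATS.*
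- Smirnov, S. and Werner, W. (2001). Critical exponents for two-dimensional percolation. *Math. Res. Lett.*
- Varma, N. and Yoshida, Y. (2021). Average sensitivity of graph algorithms. *SODA.*

## A Proof of Lemma 1

Call a finite configuration $Y$ *admissible* if each of its points is connected to $A$ in the graph on $Y\cup A\cup T$. Let $Z(Y)$ be the set of locations adjacent to the components of that graph that meet $A$. Then $K$ is the unique admissible $Y\subseteq X$ for which $X\setminus Y$ has no point in $Z(Y)$.

Sum the Mecke equation at intensity $t\mu$ over $j=|Y|$. A Poisson process avoids $Z(Y)$ with probability $e^{-t\mu(Z(Y))}$, independently of its restriction to the complement. Both assertions follow, with $\pi$ the restriction of $\sum_j\mu^j/j!$ to admissible configurations. ∎

## B Deferred Details in Theorem 3 for Cell DBSCAN

If $x$ is the $k$th point of its cell, let $r_m$ count the neighbouring components of dense cells that hold at least $m$ points. Otherwise put $r_m=0$. Then

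$$\operatorname{rec}(X,x)\le k+\sum_m(r_m-1)_+.$$

It suffices to prove Theorem 2 for this $r_m$ with an extra factor $k$, and then sum over $m$ as before.

Mark points with probability $q=1/(2m)$ and condition on the marked points. Regard each marked point as a terminal adjacent only to its own cell. Cell $c$ is dense when it receives at least $k_c$ unmarked points, where $k_c$ is $k$ minus its number of marked points. Freeze the cells with $k_c\le0$.

For each other cell, put $\lambda_c=(1-q)\mu(c)$ and

$$H_c(\lambda)=-\ln\Pr[\operatorname{Poi}(\lambda)<k_c].$$

Make $c$ a location of intensity $H_c(\lambda_c)$, adjacent to itself and to its neighbours. The occupied locations of this network have the same law as the dense cells. Moreover,

$$H_c'(\lambda)=\frac{\lambda^{k_c-1}/(k_c-1)!}{\sum_{i<k_c}\lambda^i/i!}.$$

Since $H_c'\le1$, the network has mass at most $n$. Since $H_c'(\lambda)/\lambda^{k_c-1}$ is nonincreasing, integration gives $\lambda_cH_c'(\lambda_c)\le kH_c(\lambda_c)$.

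Given that $c$ is not dense, it holds exactly $k-1$ points with probability $H_c'(\lambda_c)$, independently of the other cells. Insertions therefore make it dense at rate

$$\mu(c)H_c'(\lambda_c)\le\frac{k}{1-q}\,H_c(\lambda_c).$$

So the rate at which insertions merge marked clusters is at most $k/(1-q)$ times the influence of this network. The calculation in Theorem 2 now gives $\mathbb E(r_m-1)_+\le432\,k\,m^{-1/2-\delta}$. ∎
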